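# Learning Sparse Cyclic Causal Graphs with Small Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments are needed to learn a causal graph from conditional independence relations when each experiment may be far smaller than the graph's strongly connected components. Without sparsity this is known to be impossible. We consider graphs on $n$ variables with in-degree at most a constant $\Delta\ge2$, and experiments with at most $M\ge 2\Delta$ targets. We determine the optimal number of adaptive randomized experiments up to logarithmic factors. Under $\sigma$-separation it is $(n/M)^{\Delta}$. Under $d$-separation it is

$$\frac nM+\Big(\frac{n}{M^{3-1/(\Delta-1)}}\Big)^{\Delta/2}.$$

The two criteria, which have shared the same designs and bounds so far, therefore differ by a polynomial factor whose degree grows with $\Delta$. Under $d$-separation, experiments of size $n^{1/3}$ make sparse cyclic graphs as cheap to learn as acyclic ones, up to a logarithmic factor. Under $\sigma$-separation, this requires experiments of nearly linear size.

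## 1 Introduction

Feedback is common in regulatory networks, and it can join many variables into one strongly connected component (SCC) even when each variable has few direct causes. An experiment, meanwhile, can usually perturb only a small part of the system.

Mokhtarian et al. (2023) initiated experiment design for such systems from conditional independence (CI) relations. They consider two scenarios. In Scenario 1, CI relations match $d$-separation, as in faithful linear or discrete models. In Scenario 2, they match $\sigma$-separation, the criterion for general nonlinear models. If the largest SCC has size $\zeta$, they show that experiments of size $\zeta-1$ are sufficient and, in the worst case, necessary. Their designs and lower bounds are the same in the two scenarios.

The worst case in that result is a complete directed graph. For a sparse graph with a large SCC, the lower bound does not apply, yet their algorithm still needs $\zeta-1$ targets. We ask what happens below this threshold: *how many small experiments does it take to replace the large ones, and does the answer depend on the scenario?* To our knowledge, this question has not been studied. Throughout, we write

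$$\Psi=\Big(\frac{n}{M^{3-1/(\Delta-1)}}\Big)^{\Delta/2}.$$

Our contributions are the following.

- In Scenario 2, we prove that $\Omega((n/M)^\Delta)$ experiments are necessary, even if out-degrees are also at most $\Delta$ (Theorem 9). A two-round design that uses only marginal independence tests matches this up to a factor $O(\log n)$ (Theorem 17).
- In Scenario 1, we prove that the optimal number is $n/M+\Psi$, up to a factor $O(\log n)$ on either side (Theorems 13 and 19). For $\Delta=3$ this is $n/M+n^{3/2}/M^{15/4}$. Both bounds come from one extremal problem: covering the $\Delta$-cliques of a graph with about $n/M$ edges by sets of about $M$ vertices.
- We locate, in each scenario, the experiment size at which cycles stop having a polynomial cost (Corollary 20).

| | Lower bound | Upper bound |
|---|---|---|
| Acyclic graphs (Shanmugam et al., 2015) | $n/M$ | $(n/M)\log n$ |
| Cyclic graphs, Scenario 1 | $n/M+\Psi/\log n$ | $(n/M+\Psi)\log n$ |
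| Cyclic graphs, Scenario 2 | $(n/M)^\Delta$ | $(n/M)^\Delta\log n$ |

*Table 1: Number of experiments of size at most $M$, up to constants that depend on $\Delta$. The last two rows are new.*

Section 2 fixes the model, and Section 3 describes two difficulties caused by small experiments. Section 4 proves the lower bounds. Section 5 gives a design that works in both scenarios, and Section 6 improves it in Scenario 1. Sections 7 and 8 discuss related work and open problems.

## 2 Preliminaries and Problem Description

### 2.1 Graph Definitions

A directed graph (DG) $\mathcal G$ on a set $\mathbf V$ of $n$ variables has no self-loops, but may have edges in both directions between two variables. We write $Pa(Y)$ and $Anc(Y)$ for the parents and ancestors of $Y$, where $Y\in Anc(Y)$. Both extend to sets by taking unions.

The *family* of $Y$ is $Pa(Y)\cup\{Y\}$. The *moral graph* of $\mathcal G$ is the undirected graph that joins two variables when they lie in a common family.

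An *experiment* on a set $\mathbf I$ of *targets* is a hard intervention on $\mathbf I$. It produces the graph $\mathcal G_{\overline{\mathbf I}}$, in which all edges into $\mathbf I$ are removed. We write $\mathcal G-\mathbf I$ for the graph in which the vertices of $\mathbf I$ are deleted.

### 2.2 The Two Separation Criteria

A path is *$d$-blocked* by $\mathbf S$ if it has a collider outside $Anc(\mathbf S)$ or a non-collider in $\mathbf S$. For *$\sigma$-blocking* (Forré and Mooij, 2017), a non-collider in $\mathbf S$ counts only if it points, along the path, to a vertex of another SCC. For $r\in\{d,\sigma\}$, the independence model $\mathrm{IM}_r(\mathcal G)$ is the set of triples $(X,Y,\mathbf S)$ such that $\mathbf S$ $r$-blocks all paths between $X$ and $Y$. We use two known descriptions of these models.

**Proposition 1** (Lauritzen et al., 1990; Spirtes, 1995, for cyclic graphs). *A triple $(X,Y,\mathbf S)$ lies in $\mathrm{IM}_d(\mathcal G)$ if and only if $\mathbf S$ separates $X$ from $Y$ in the moral graph of the subgraph induced by $Anc(\{X,Y\}\cup\mathbf S)$.*

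Taking $\mathbf S=\mathbf V\setminus\{X,Y\}$ shows that $\mathrm{IM}_d(\mathcal G)$ determines the moral graph of $\mathcal G$.

**Proposition 2** (Mooij and Claassen, 2020). *Replace each SCC of $\mathcal G$ by a complete acyclic graph, and draw edges from each $X$ to all members of every other SCC in which $X$ has a child. The resulting acyclic graph has independence model $\mathrm{IM}_\sigma(\mathcal G)$.*

Hence $\mathrm{IM}_\sigma(\mathcal G)$ depends only on the SCCs and on the outside parents of each SCC.

For an experiment $\mathbf I$ and a variable or set $\mathbf Q$, let $D_{\mathbf I}(\mathbf Q)$ be the set of targets that are ancestors of $\mathbf Q$ in $\mathcal G_{\overline{\mathbf I}}$. The first part of the next lemma is also used by Mokhtarian et al. (2023).

**Lemma 3.** *For either criterion, the marginal statements in $\mathrm{IM}_r(\mathcal G_{\overline{\mathbf I}})$ determine $D_{\mathbf I}$. Moreover,*

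$$D_{\mathbf I}(\mathbf Q)=\mathbf Q\ \text{ if }\mathbf Q\subseteq\mathbf I,\qquad D_{\mathbf I}(Y)=D_{\mathbf I}(Pa(Y))\ \text{ if }Y\notin\mathbf I.\tag{1}$$

*Proof.* Under both criteria, the empty set blocks exactly the paths that have a collider. A target has no parents in $\mathcal G_{\overline{\mathbf I}}$, so a collider-free path starting at a target is directed. The identities follow from the definition. ∎

### 2.3 Problem Description

A *learner* knows $\mathbf V$ and knows that every variable of the causal graph $\mathcal G$ has at most $\Delta$ parents. It chooses experiments $\mathbf I$ with $|\mathbf I|\le M$, adaptively and possibly at random. The *outcome* of an experiment is $\mathrm{IM}_r(\mathcal G_{\overline{\mathbf I}})$, where $r=d$ in Scenario 1 and $r=\sigma$ in Scenario 2. Observation is the experiment $\mathbf I=\varnothing$.

This is the information model of Mokhtarian et al. (2023). There are no latent confounders, and CI relations equal separations in every experiment. Like theirs, our lower bounds concern learners that use CI relations.

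Let $N_r$ be the least $T$ such that some learner performs at most $T$ experiments and, for every such $\mathcal G$, outputs $\mathcal G$ with probability at least $2/3$. We assume that $\Delta\ge2$ is fixed, that $n$ is large, and that $2\Delta\le M\le n$. Implicit constants depend only on $\Delta$. Some lower limit on $M$ is necessary, since the complete DG on $\Delta+1$ variables needs experiments of size $\Delta$ (Mokhtarian et al., 2023).

## 3 Challenges of Experiment Design with Small Experiments

### 3.1 A Small Experiment May Reveal Nothing

**Example 4.** Suppose $\mathcal G-\mathbf I$ is strongly connected and each target has a child outside $\mathbf I$. By Proposition 2, the outcome in Scenario 2 is the same for all such graphs. In Scenario 1, the outcome contains the moral graph of $\mathcal G_{\overline{\mathbf I}}$, which is sparse and informative. However, if two variables have more than $M$ common children, they are adjacent in this moral graph for every admissible $\mathbf I$.

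These two effects drive our two lower bounds.

### 3.2 Covering a Parent Set Is Not the Same as Recognizing It

A family of $O((n/M)^\Delta\log n)$ random experiments contains, for each $Y$, one that covers $Pa(Y)$ and omits $Y$. It is not evident which one that is.

**Example 5.** Let $X_1\to X_2\to\dots\to X_k\to X_1$ be a cycle, and let $Pa(Y)=\{X_1\}$. Then $D_{\{X_i\}}(Y)=\{X_i\}$ for every $i$, so every singleton passes the test in (1). Now add the fixed variable $X_k$ to each experiment. We get $D_{\{X_i,X_k\}}(Y)=\{X_k\}$ for all $i\ne1$, which singles out $X_1$.

Trying every additional variable would cost another factor of $n/M$. Section 5 shows how to choose the additional variables at a constant-factor cost.

## 4 Lower Bounds on the Number of Experiments

### 4.1 Sparse Graphs That Stay Connected

Let $\pi=(\pi_1,\dots,\pi_\Delta)$ be a tuple of permutations of $\mathbf V$. Its *arcs* are the pairs $(X,\pi_i(X))$, each with *color* $i$. Merging parallel arcs gives a graph $\mathcal G_\pi$ with all in- and out-degrees at most $\Delta$. Let $\epsilon=(e2^{\Delta+1})^{-2}$.

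**Definition 6** (Good tuple). The tuple $\pi$ is *good* if

1. it has no loops;
2. every set $\mathbf U$ with $|\mathbf U|\le n/2$ has at least $|\mathbf U|/10$ entering arcs and at least $|\mathbf U|/10$ leaving arcs;
3. every set $\mathbf U$ with $|\mathbf U|\le\epsilon n$ spans at most $3|\mathbf U|/2$ arcs.

**Lemma 7.** *A uniformly random $\pi$ is good with probability $e^{-\Delta}+o(1)$.*

*Proof.* Property 1 has probability $e^{-\Delta}+o(1)$.

Friedman (2008) proved that, with probability $1-o(1)$, the underlying $2\Delta$-regular multigraph has second adjacency eigenvalue at most $2\sqrt{2\Delta-1}+0.1$. Its spectral gap then exceeds $0.4$, so at least $|\mathbf U|/5$ arcs cross the boundary of any $\mathbf U$ with $|\mathbf U|\le n/2$. Exactly half of them enter $\mathbf U$. This gives Property 2.

Property 3 fails with probability at most

$$\sum_{1\le u\le\epsilon n}\binom nu2^{\Delta u}(u/n)^{3u/2}\le\sum_{1\le u\le\epsilon n}\big(e2^\Delta\sqrt{u/n}\big)^u=o(1).\qquad∎$$

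**Lemma 8.** *Let $\pi$ be good and $|\mathbf I|\le M<n/2$. Then $\mathbf V\setminus\mathbf I$ has a partition $\mathbf A^-,\mathbf S,\mathbf A^+$ such that $\mathbf S$ is an SCC of $\mathcal G_\pi-\mathbf I$, all parents of $\mathbf A^-$ lie in $\mathbf I\cup\mathbf A^-$, all children of $\mathbf A^+$ lie in $\mathbf I\cup\mathbf A^+$, and $|\mathbf A^\pm|\le10\Delta M$.*

*Proof.* Order the SCCs of $\mathcal G_\pi-\mathbf I$ topologically. Let $\mathbf A^-$ be the longest prefix with at most $n/2$ vertices, $\mathbf S$ the next SCC, and $\mathbf A^+$ the rest. Then $|\mathbf A^\pm|\le n/2$. At most $\Delta M$ arcs enter $\mathbf A^-$, and at most $\Delta M$ leave $\mathbf A^+$. Apply Property 2. ∎

### 4.2 Scenario 2

**Theorem 9.** *We have $N_\sigma=\Omega((n/M)^\Delta)$. This holds even for graphs whose out-degrees are also at most $\Delta$.*

The idea is that an experiment on $\mathcal G_\pi$ is informative only around the variables that it detaches from the large SCC. A random experiment detaches about $n(M/n)^\Delta$ variables. We show that the learner cannot use what it has learned to improve this rate substantially.

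*Proof.* We may assume $M\le cn$ for a small constant $c$, since otherwise the claim is trivial. Draw $\pi$ uniformly. By Lemma 7 and averaging over the learner's coins, it suffices to prove the following for a small constant $c'$. For a deterministic learner with $T\le c'(n/M)^\Delta$ experiments, the probability that $\pi$ is good and the output is $\mathcal G_\pi$ is $o(1)$.

*An exposure process.* Let $\pi$ be good. We maintain a set $\mathbf W$, initially empty, and expose the arcs incident with $\mathbf W$, including their colors. Each experiment $\mathbf I$ is handled in two *phases*, using the partition of Lemma 8. In the first phase, put $\mathbf A=\mathbf A^-$. In the second, let $\mathbf A$ consist of $\mathbf A^+$ and the targets that have no child in $\mathbf S$. A phase has two parts.

- A *seed step* records the set $\mathbf N=\mathbf A\setminus\mathbf W$ of *seeds* and adds it to $\mathbf W$. It exposes all incoming arcs of the seeds in the first phase, and all their outgoing arcs in the second.
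- *Routine steps* then expose the remaining arcs at $\mathbf W$, one at a time in a fixed order. Any vertex outside $\mathbf W$ that is incident with two exposed arcs joins $\mathbf W$.

Between phases, the exposed arcs are exactly those incident with $\mathbf W$, and each vertex outside $\mathbf W$ is incident with at most one of them. We *halt* at the end of a phase if the total number of seeds has reached $j=\lceil\epsilon n/10\rceil$. The record of all steps is the *history*.

A phase has $O(M)$ seeds. So for small $c$, the total number $a$ of seeds never exceeds $\epsilon n/5$. Each non-seed brings two arcs into $\mathbf W$. While $|\mathbf W|\le\epsilon n$, Property 3 therefore gives $2(|\mathbf W|-a)\le3|\mathbf W|/2$, that is, $|\mathbf W|\le4a$. Adding vertices one at a time, we see that $|\mathbf W|\le4\epsilon n/5$ throughout. In particular, at most $n/2$ arcs of each color are ever exposed.

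*The history determines the outcomes.* After both phases, $\mathbf V\setminus(\mathbf W\cup\mathbf I)$ is a nonempty subset of $\mathbf S$. Contracting it in $\mathcal G_\pi-\mathbf I$ leaves only exposed arcs, so the history determines the SCCs of $(\mathcal G_\pi)_{\overline{\mathbf I}}$.

An SCC other than $\mathbf S$ is a single target or a subset of $\mathbf W$, so its parents are known. A vertex outside $\mathbf S$ either lies in $\mathbf W$, in which case its children are known, or is a target with a child in $\mathbf S$. So the outside parents of $\mathbf S$ are also known. By Proposition 2, the history determines the outcome, and hence the learner's next action.

*Weights of histories.* We consider only histories produced by good tuples. The *weight* of a history is the probability that a uniform $\pi$ contains its exposed arcs. This bounds the probability of the history from above. A routine step does not increase the total weight. We claim that the extensions of a given history by a seed step with $a$ seeds have total weight at most $\mu^a/a!$ times its weight, where

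$$\mu=O\big(n(M/n)^\Delta\big).\tag{2}$$

Consider a first phase, and put $\mathbf J=\mathbf I$. All parents of $\mathbf A$ lie in $\mathbf J\cup\mathbf A$. Let $\mathbf W$ denote the set before the step. Let $\mathbf N_1$ be the seeds with a parent in $\mathbf W$, let $\mathbf N_0$ be the other seeds, and put $a_i=|\mathbf N_i|$.

There are at most $n^{a_0}/a_0!$ choices for $\mathbf N_0$. Given $\mathbf N_0$, let $\mathbf U$ be the largest subset of $\mathbf W$ all of whose parents lie in $\mathbf J\cup\mathbf N_0\cup\mathbf U$. The exposed arcs determine $\mathbf U$, and Property 2 gives $|\mathbf U|\le10\Delta|\mathbf J\cup\mathbf N_0|=O(M)$.

The only exposed arc at a vertex of $\mathbf N_1$ is an incoming one, so $\mathbf N_1$ has no children in $\mathbf W$. Hence $\mathbf A\cap\mathbf W\subseteq\mathbf U$. It follows that $\mathbf J'=\mathbf J\cup\mathbf U\cup\mathbf N$ contains $\mathbf J\cup\mathbf A$. Also, $|\mathbf J'|\le CM$ for a constant $C$.

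Each vertex of $\mathbf N_1$ is the head of an exposed arc from $\mathbf J\cup\mathbf U$. This leaves at most $(\Delta CM)^{a_1}/a_1!$ choices for $\mathbf N_1$. The step then exposes $\Delta a_0+(\Delta-1)a_1$ new arcs. Each has its tail in $\mathbf J'$ and multiplies the weight by at most $2/n$. The total factor is at most

$$\sum_{a_0+a_1=a}\frac{n^{a_0}}{a_0!}\,\frac{(\Delta CM)^{a_1}}{a_1!}\Big(\frac{2CM}{n}\Big)^{\Delta a_0+(\Delta-1)a_1}=\frac1{a!}\Big[\Big(1+\frac\Delta2\Big)\,n\,\Big(\frac{2CM}{n}\Big)^{\Delta}\Big]^a.$$

In the second phase, all children of $\mathbf A$ lie in $\mathbf J'\cup\mathbf A$, and the history determines $\mathbf J'$. The same argument applies with the arcs reversed, with $\mathbf J'$ in place of $\mathbf J$, and with a larger $C$. This proves the claim.

*Conclusion.* There are at most $2T$ phases. By the multinomial theorem, the final histories with $a$ seeds have total weight at most $\nu^a/a!$, where $\nu=2T\mu$. By (2), we can choose $c'$ so that $\nu\le j/(2e)$. The halted histories then have total weight at most $\sum_{a\ge j}(e\nu/a)^a\le2^{1-j}$.

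The other final histories have total weight at most $e^\nu$, and each determines the learner's output. The exposed arcs of such a history have at least $(\lfloor n/2\rfloor!)^\Delta$ completions to a tuple $\pi$. At most $\Delta^{\Delta n}$ tuples give any one DG. The probability that $\pi$ is good and the output is correct is therefore at most

$$2^{1-j}+\frac{e^\nu\Delta^{\Delta n}}{(\lfloor n/2\rfloor!)^\Delta}=o(1).\qquad∎$$

### 4.3 Scenario 1

In Scenario 1, a parent set is a clique of the observed moral graph. We therefore hide it among many cliques whose edges survive every experiment. Put $s=42M$ and $E_0=n/(300M)$.

**Lemma 10.** *Let $\Delta\ge3$ and $M\le n^{1/3}$. Let $\mathcal K$ be an undirected graph with at most $E_0$ vertices, at most $E_0$ edges, and at least one $\Delta$-clique. Suppose every set of at most $s$ vertices contains at most a fraction $\rho$ of the $\Delta$-cliques. Then $N_d\ge1/(3\rho)$.*

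*Proof.* For each $\Delta$-clique $\mathbf Q$ of $\mathcal K$, build a DG $\mathcal G^{\mathbf Q}$ from four parts.

- The *backbone* is the graph of a fixed good pair of permutations on $\lfloor n/2\rfloor$ variables.
- The *core* is the vertex set of $\mathcal K$. Each core variable has one parent, which lies in the backbone. These parents are distinct.
- A variable $Y$ has parent set $\mathbf Q$.
- Call a pair *masked* if it is an edge of $\mathcal K$ or consists of $Y$ and a core variable. Each masked pair is the parent set of $s+1$ new variables, its *helpers*. Each helper has one child, which lies in the backbone. These children are distinct.

The last three parts have at most $E_0+1+2E_0(s+1)<\lfloor n/2\rfloor$ variables. We add isolated variables to reach $n$. All in-degrees are at most $\Delta$, and only the edges into $Y$ depend on $\mathbf Q$.

Fix an experiment $\mathbf I$. By Lemma 8, applied to two permutations, the backbone minus $\mathbf I$ has an SCC $\mathbf S$ that misses at most $41M$ backbone variables. Call a core variable *dead* if it is a target or its parent is outside $\mathbf S$. The dead set has at most $s$ elements and does not depend on $\mathbf Q$. Likewise, each masked pair has a helper outside $\mathbf I$ whose child is in $\mathbf S$. Call such helpers *live*.

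We claim that all cliques $\mathbf Q$ not contained in the dead set give the same outcome. If $Y\in\mathbf I$, the intervened graphs coincide. Otherwise, $\mathbf S$ reaches $Y$ through a member of $\mathbf Q$ that is not dead. Thus all live helpers, and through them all core variables, are ancestors of $Y$ in $\mathcal G^{\mathbf Q}_{\overline{\mathbf I}}$. Each edge of one such graph is therefore matched by a directed path in any other, so the graphs have the same ancestor sets.

An ancestor set that omits $Y$ induces the same subgraph for all these $\mathbf Q$. An ancestor set that contains $Y$ also contains all live helpers. Its moral graph then contains all masked pairs, and the family of $Y$ adds no edge. Proposition 1 proves the claim.

Run a deterministic learner for $T\ge1$ experiments and answer each with this common outcome. At most a fraction $T\rho$ of the cliques lie in one of the $T$ dead sets. All other cliques lead to the same output, which is correct for at most one of them. A single clique is at most a fraction $\rho$ of all cliques. So for uniform $\mathbf Q$, the success probability is at most $(T+1)\rho\le2T\rho$. Averaging over the learner's coins completes the proof. ∎

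A complete graph $\mathcal K$ gives the bound $\Omega((n/M^3)^{\Delta/2})$. A random graph does better, and we analyze it with the following result.

**Proposition 11** (DeMarco and Kahn, 2012). *There is $c_\Delta>0$ such that, for $p\ge s^{-2/(\Delta-1)}$, the number of $\Delta$-cliques in the random graph $G(s,p)$ exceeds twice its mean with probability at most*

$$\exp\Big(-c_\Delta\min\big\{s^2p^{\Delta-1}\log(1/p),\ s^\Delta p^{\binom\Delta2}\big\}\Big).$$

**Lemma 12.** *For $\Delta\ge3$ and $M\le n^{1/3}$, there is a graph $\mathcal K$ as in Lemma 10 with $\rho=O(\log n/\Psi)$.*

*Proof.* Let $\lambda=C\log n$ for a large constant $C$. Put $p=(\lambda/s)^{1/(\Delta-1)}$ if this is at most $1/2$, and $p=1$ otherwise. Let $k=\lfloor\sqrt{E_0/p}\rfloor$ and draw $\mathcal K\sim G(k,p)$.

We have $p^{\Delta-1}\ge1/s$ and $E_0/s\to\infty$. Hence $k\le E_0$ and $kp^{(\Delta-1)/2}\to\infty$. By the standard second moment bound, with probability $1-o(1)$ the graph has at most $k^2p\le E_0$ edges and at least $\frac12\binom k\Delta p^{\binom\Delta2}$ cliques of size $\Delta$.

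When $p\le1/2$, the minimum in Proposition 11 is at least $\min\{s\lambda\log2,(s\lambda)^{\Delta/2}\}=s\lambda\log 2$. For large $C$, we can take a union bound over the at most $n^s$ sets of $s$ vertices. With probability $1-o(1)$, each contains at most $2\binom s\Delta p^{\binom\Delta2}$ cliques. For $p=1$ this is automatic.

We may therefore take $\rho=4(s/k)^\Delta$, which is also trivially valid if $k<s$. Since $p\le2(\lambda/s)^{1/(\Delta-1)}$,

$$\rho=O\big((M^3p/n)^{\Delta/2}\big)=O\big(\lambda^{\Delta/(2\Delta-2)}/\Psi\big)=O(\log n/\Psi).\qquad∎$$

**Theorem 13.** *We have $N_d=\Omega(n/M+\Psi/\log n)$.*

*Proof.* Orient a fixed matching of $\lfloor n/2\rfloor$ edges uniformly at random. Fewer than $\lfloor n/2\rfloor/M$ experiments leave some edge untouched, and reversing that edge changes no outcome. The success probability is then at most $1/2$. This gives the first term.

If $\Delta=2$ or $M\ge n^{1/3}$, then $\Psi\le n/M$ and we are done. Otherwise, apply Lemmas 10 and 12. ∎

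## 5 Experiment Design from Marginal Tests

This section gives a procedure $\mathrm{Search}(\mathbf B,\mathbf X)$ that uses only the maps $D_{\mathbf I}$, so it works in both scenarios. Its inputs are disjoint sets $\mathbf B,\mathbf X\subseteq\mathbf V$ with $|\mathbf B|\le1$. Put $t=\Delta-|\mathbf B|$ and $k=|\mathbf X|$.

A *candidate* for $Y$ is a set $\mathbf P=\mathbf B\cup\mathbf Q$ with $\mathbf Q\subseteq\mathbf X$, $|\mathbf Q|\le t$ and $Y\notin\mathbf P$. It *survives* if $D_{\mathbf I}(\mathbf P)=D_{\mathbf I}(Y)$ in every performed experiment with $Y\notin\mathbf I$. By (1), $Pa(Y)$ survives whenever it is a candidate. The goal is to leave at most one survivor for each $Y$. We set

$$m=\lfloor M/4\rfloor,\qquad \ell=\lceil100(1+k/m)\rceil,\qquad T=\lceil C\ell^t\log n\rceil,$$

where $C$ is a large constant.

### 5.1 Stage 1: Random Covering

Draw $T$ independent *samples* $\mathbf J\subseteq\mathbf X$, including each element independently with probability $1/\ell$. Keep a sample if $|\mathbf J|\le t+m$, and perform the experiment $\mathbf B\cup\mathbf J$ for each kept sample.

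Let $\mathbf S\subseteq\mathbf X$ and $\mathbf F\subseteq\mathbf V$ be disjoint, with $|\mathbf S|\le t$ and $|\mathbf F|\le\ell$. Given $\mathbf S\subseteq\mathbf J$, the sample avoids $\mathbf F$ with probability at least $1/4$. By Markov's inequality, it is discarded with conditional probability at most $k/(\ell m)\le1/100$. Hence

$$\Pr(\mathbf S\subseteq\mathbf J,\ \mathbf J\cap\mathbf F=\varnothing,\ \mathbf J\text{ is kept})\ge\ell^{-t}/5.\tag{3}$$

For $\mathbf R\subseteq\mathbf X$ with $|\mathbf R|<t$ and $X\in\mathbf X\setminus\mathbf R$, let $A(X,\mathbf R)$ be the set of ancestors of $X$ in $\mathcal G-(\mathbf B\cup\mathbf R)$ that lie in $\mathbf X$. Call the pair $(X,\mathbf R)$ *small* if $|A(X,\mathbf R)|\le\ell$.

**Lemma 14.** *With probability at least $1-n^{-3}$, Stage 1 identifies all small pairs and their sets $A(X,\mathbf R)$.*

*Proof.* Let $\hat A$ be the union of $\{X\}$ and the sets $D_{\mathbf B\cup\mathbf J}(X)\setminus(\mathbf B\cup\mathbf R)$ over all kept $\mathbf J\supseteq\mathbf R$. Then $\hat A\subseteq A(X,\mathbf R)$.

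Call $Z\in A(X,\mathbf R)$ *near* if some directed path from $Z$ to $X$ in $\mathcal G-(\mathbf B\cup\mathbf R)$ has at most $\ell+1$ vertices in $\mathbf X$. For a near $Z\ne X$, apply (3) with $\mathbf S=\mathbf R\cup\{Z\}$ and with $\mathbf F$ the other vertices of $\mathbf X$ on that path. A union bound over $n^{O(\Delta)}$ triples $(X,\mathbf R,Z)$ shows that, with probability at least $1-n^{-3}$, all near variables belong to the corresponding sets $\hat A$.

Either all of $A(X,\mathbf R)$ is near, or at least $\ell+1$ of its elements are. So the pair is small exactly when $|\hat A|\le\ell$, and in that case $\hat A=A(X,\mathbf R)$. ∎

### 5.2 Stage 2: Markers

Fix an ordering of $\mathbf X$. The *markers* of a small pair $(X,\mathbf R)$ are the first two elements of $A(X,\mathbf R)$, or its only element. Let $\mathbf Z(\mathbf J)$ be the set of markers of all small pairs with $\mathbf R\cup\{X\}\subseteq\mathbf J$.

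For each kept sample $\mathbf J$, retain each element of $\mathbf Z(\mathbf J)$ independently with probability $1/2$. Cut the retained elements into as few blocks of size at most $m$ as possible. For each block, perform the experiment on $\mathbf B\cup\mathbf J$ together with that block. These experiments have size at most $\Delta+2m\le M$.

A sample can contain on the order of $M^t$ small pairs, but on average they have few distinct markers.

**Lemma 15.** *We have $\mathbb E|\mathbf Z(\mathbf J)|\le m$.*

*Proof.* Call $(X,\mathbf R)$ *reduced* if $\mathbf R\subseteq D_{\mathbf B\cup\mathbf R}(X)$. Replacing $\mathbf R$ by $\mathbf R\cap D_{\mathbf B\cup\mathbf R}(X)$ gives a reduced pair with the same set $A$. So it suffices to count reduced small pairs.

Fix $X$. For each reduced small pair $(X,\mathbf R)$, consider the event that $\mathbf R\subseteq\mathbf J$ and $\mathbf J\cap A(X,\mathbf R)\subseteq\{X\}$. It has probability at least $\ell^{-|\mathbf R|}/4$. On this event,

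$$\mathbf R=D_{\mathbf B\cup(\mathbf J\setminus\{X\})}(X)\setminus\mathbf B.$$

The events for different $\mathbf R$ are therefore disjoint, and $\sum_{\mathbf R}\ell^{-|\mathbf R|}\le4$. Summing over $X$, the expected number of reduced small pairs inside $\mathbf J$ is at most $4k/\ell$. Each has at most two markers, and $8k/\ell\le m$. ∎

**Proposition 16.** *$\mathrm{Search}(\mathbf B,\mathbf X)$ performs $O((1+k/M)^t\log n)$ experiments in expectation. With probability at least $1-2n^{-3}$, it leaves at most one survivor for every $Y$.*

*Proof.* When Stage 1 succeeds in the sense of Lemma 14, Stage 2 uses the true markers. By Lemma 15, these cost at most two experiments per sample in expectation. When Stage 1 fails, Stage 2 uses at most $n$ experiments per sample. This proves the first claim.

For the second claim, we analyze the procedure with the true markers. Fix $Y$ and two distinct candidates $\mathbf B\cup\mathbf Q$ and $\mathbf B\cup\mathbf Q'$. Say that $\mathbf I$ *splits* them if $D_{\mathbf I}(\mathbf B\cup\mathbf Q)\ne D_{\mathbf I}(\mathbf B\cup\mathbf Q')$. We show that each sample yields a splitting experiment that omits $Y$ with probability at least $\ell^{-t}/20$. The two candidates cannot both survive such an experiment, so a union bound over $n^{O(\Delta)}$ triples $(Y,\mathbf Q,\mathbf Q')$ will finish the proof.

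Let $\mathbf R=\mathbf Q\cap\mathbf Q'$, so that $|\mathbf R|<t$. Put

$$\mathbf A=\bigcup_{X\in\mathbf Q\setminus\mathbf R}A(X,\mathbf R),\qquad \mathbf A'=\bigcup_{X\in\mathbf Q'\setminus\mathbf R}A(X,\mathbf R).$$

For $Z\in\mathbf A\cup\mathbf A'$, take a directed path in $\mathcal G-(\mathbf B\cup\mathbf R)$ from $Z$ to the symmetric difference $\mathbf Q\triangle\mathbf Q'$, and stop it at its first vertex in that set. If this vertex is in $\mathbf Q'$, call $Z$ a *witness for* $\mathbf Q$. Otherwise, call it a witness for $\mathbf Q'$.

If $Z$ is a witness for $\mathbf Q$, then every $\mathbf I\supseteq\mathbf B\cup\mathbf Q\cup\{Z\}$ splits the candidates. Indeed, the path avoids $\mathbf B\cup\mathbf Q$, and its last vertex in $\mathbf I$ belongs to $D_{\mathbf I}(\mathbf B\cup\mathbf Q')$, whereas $D_{\mathbf I}(\mathbf B\cup\mathbf Q)=\mathbf B\cup\mathbf Q$. There are three cases.

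- *$\mathbf A\ne\mathbf A'$.* By symmetry, assume $\mathbf A'\not\subseteq\mathbf A$. Then some $X\in\mathbf Q'\setminus\mathbf R$ lies outside $\mathbf A$. For every $\mathbf I\supseteq\mathbf B\cup\mathbf Q'$, this $X$ belongs to $D_{\mathbf I}(\mathbf B\cup\mathbf Q')$ but not to $D_{\mathbf I}(\mathbf B\cup\mathbf Q)$. Apply (3) with $\mathbf S=\mathbf Q'$ and $\mathbf F=\{Y\}$.

- *$\mathbf A=\mathbf A'$ and $|\mathbf A|>\ell$.* By symmetry, assume that at least $\ell/2$ elements of $\mathbf A\setminus\{Y\}$ are witnesses for $\mathbf Q$. Given $\mathbf Q\subseteq\mathbf J$, the sample contains one of them, omits $Y$, and is kept with probability at least $1-e^{-1/2}-2/100>1/5$.

- *$\mathbf A=\mathbf A'$ and $|\mathbf A|\le\ell$.* The set $\mathbf A\setminus\{Y\}$ contains $\mathbf Q\triangle\mathbf Q'$, so it has a first element $Z$. By symmetry, assume that $Z$ is a witness for $\mathbf Q$. Choose $X\in\mathbf Q\setminus\mathbf R$ with $Z\in A(X,\mathbf R)$. This pair is small, and only $Y$ can precede $Z$ in $A(X,\mathbf R)$. Thus $Z$ is one of its markers. By (3), the sample contains $\mathbf Q$, omits $Y$, and is kept with probability at least $\ell^{-t}/5$. In that event $Z\in\mathbf Z(\mathbf J)$, and Stage 2 retains $Z$ but not $Y$ with probability at least $1/4$. ∎

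**Theorem 17.** *In both scenarios, $N_r=O((n/M)^\Delta\log n)$. Two rounds of experiments and marginal independence tests suffice.*

*Proof.* Run $\mathrm{Search}(\varnothing,\mathbf V)$, and output the survivor for each $Y$ as its parent set. Give up if the number of experiments would exceed ten times the bound on its expectation. By Markov's inequality and Proposition 16, the success probability is at least $9/10-2n^{-3}$. ∎

## 6 Experiment Design under $d$-separation

In Scenario 1, moral graphs let us confine the search to the cliques of a graph with $O(n/M)$ edges.

### 6.1 Stage 1: Light Variables

Observation gives the moral graph of $\mathcal G$, which has at most $\binom{\Delta+1}2n$ edges. Call a variable *light* if its degree in this graph is at most $M$, and *heavy* otherwise. There are $O(n/M)$ heavy variables.

Greedily divide the light variables into $O(n/M)$ batches, each with total degree at most $2M$. For each batch, run $\mathrm{Search}(\varnothing,\mathbf X)$, where $\mathbf X$ is the union of the moral neighborhoods of its members. The parent set of every member is a candidate, and $|\mathbf X|\le2M$. By Proposition 16, this stage finds the parents of all light variables with $O((n/M)\log n)$ experiments in expectation.

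### 6.2 Stage 2: Removing the Known Families

**Lemma 18.** *Given the parents of the light variables, $O(n/M)$ experiments suffice to construct an undirected graph $\mathcal K$ with $O(n/M)$ edges in which the family of every heavy variable is a clique.*

*Proof.* For a pair $e$ of variables, let $\mathbf L(e)$ be the set of light variables whose families contain $e$. These sets are known, and $\sum_e|\mathbf L(e)|=O(n)$. Put into $\mathcal K$ all pairs with $|\mathbf L(e)|>M/2$. There are $O(n/M)$ of them.

Greedily pack the remaining sets $\mathbf L(e)$ into $O(n/M)$ experiments, each consisting of at most $M$ light variables. If $\mathbf I\supseteq\mathbf L(e)$ is such an experiment, then $e$ is an edge of the moral graph of $\mathcal G_{\overline{\mathbf I}}$ exactly when it lies in the family of a heavy variable. Add these pairs to $\mathcal K$. Each heavy variable accounts for at most $\binom{\Delta+1}2$ of them. ∎

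### 6.3 Stage 3: Searching the Cliques

In this stage, degrees and neighborhoods refer to $\mathcal K$. Put

$$\theta=(n/M)^{1/2}M^{-1/(2\Delta-2)},$$

and let $\mathbf X_0$ be the set of variables with degree greater than $\theta$. We proceed in three steps.

1. Run $\mathrm{Search}(\varnothing,\mathbf X_0)$.
2. For each $X$ with $1\le\deg X\le\theta$, run $\mathrm{Search}(\{X\},Ne(X))$, where $Ne(X)$ is the neighborhood of $X$.
3. For each heavy $Y$, list its survivors from Step 1 and from the calls of Step 2 with $X\in Ne(Y)$. While the list has two distinct sets $\mathbf P,\mathbf P'$, perform the experiment $\mathbf P\cup\mathbf P'$ and delete one of the two that differs from $D_{\mathbf P\cup\mathbf P'}(Y)$. Output the remaining set as $Pa(Y)$.

**Theorem 19.** *We have $N_d=O((n/M+\Psi)\log n)$.*

*Proof.* The three stages make $O(n)$ calls to $\mathrm{Search}$, and with probability $1-o(1)$ none fails. Assume this, and let $Y$ be heavy.

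If $Pa(Y)\subseteq\mathbf X_0$, then $Pa(Y)$ survives Step 1. Otherwise, some parent $X$ has degree at most $\theta$. By Lemma 18, $X\in Ne(Y)$ and $Pa(Y)\setminus\{X\}\subseteq Ne(X)$. So $Pa(Y)$ survives the call for $X$. In both cases it enters the list, and by (1) it is never deleted. The experiments of Step 3 have size at most $2\Delta\le M$.

The list of $Y$ has at most $1+\deg Y$ sets, so Step 3 uses $O(n/M)$ experiments. Since $|\mathbf X_0|=O(n/(M\theta))$, the expected cost of Steps 1 and 2 is $O(\log n)$ times

$$\Big(1+\frac{n}{M^2\theta}\Big)^\Delta+\sum_{1\le\deg X\le\theta}\Big(1+\frac{\deg X}M\Big)^{\Delta-1}=O\Big(\frac nM+\Big(\frac n{M^2\theta}\Big)^\Delta+\frac{n\,\theta^{\Delta-2}}{M^\Delta}\Big).$$

By the choice of $\theta$, the last two terms both equal $\Psi$.

Thus the number of experiments, counted up to the end of the first failed call if there is one, has expectation $O((n/M+\Psi)\log n)$. A learner that gives up at ten times this bound succeeds with probability at least $9/10-o(1)$. ∎

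**Remark.** If $M\ge\Delta(\Delta+1)$, every variable of a graph $\mathcal G_\pi$ is light. The graphs that need $\Omega((n/M)^\Delta)$ experiments in Scenario 2 are then learned with $O((n/M)\log n)$ experiments in Scenario 1.

Combining Theorems 9, 13, 17 and 19 gives the exact exponents.

**Corollary 20.** *Let $M=n^{\gamma+o(1)}$ with $0\le\gamma\le1$. Then*

$$\frac{\log N_\sigma}{\log n}\to\Delta(1-\gamma),\qquad \frac{\log N_d}{\log n}\to\max\Big\{1-\gamma,\ \frac\Delta2\Big(1-\frac{3\Delta-4}{\Delta-1}\,\gamma\Big)\Big\}.$$

*The exponent $1-\gamma$ of acyclic graphs is attained in Scenario 2 only at $\gamma=1$. In Scenario 1, it is attained exactly when*

$$\gamma\ge\frac{(\Delta-1)(\Delta-2)}{3\Delta^2-6\Delta+2}.$$

*This threshold is $0$ for $\Delta=2$, is $2/11$ for $\Delta=3$, and is below $1/3$ for every $\Delta$.*

## 7 Related Work

The closest work is that of Mokhtarian et al. (2023), from which we take the model and the two scenarios. Their bounded-size design handles arbitrary in-degrees but requires $M\ge\zeta-1$. Xu and Zhang (2025) extend it to latent confounders, again for $M$ above a graph-dependent threshold. Our bounds assume sparsity instead, and they do not depend on $\zeta$. Other related work falls into three groups.

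- **Bounded-size experiments.** For acyclic graphs, Shanmugam et al. (2015) give designs based on separating systems. For linear cyclic models, small experiments suffice if one uses more than CI relations: Hyttinen et al. (2012) use the numerical values of total effects, and Sharifian et al. (2025) use non-Gaussianity. Eberhardt (2013) shows that latent confounders can force large experiments even in acyclic models.
- **Sparse graphs with large experiments.** Covering parent sets by random experiments appears in Kocaoglu et al. (2017) and Acharya et al. (2018), for acyclic models with latent variables. Harviainen and Parviainen (2025) reconstruct sparse undirected graphs from the connected components of induced subgraphs. These methods target or delete a constant fraction of all vertices.
- **Techniques.** The split by degree in Section 6.3 follows a classical idea from subgraph search (Alon et al., 1997). The disjoint events in Lemma 15 are a form of the set-pair argument that originates with Bollobás (1965). Closing a small vertex set under the addition of vertices with two neighbors in it, as in Theorem 9, is a standard device for sparse random graphs.

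## 8 Conclusion and Future Work

Sparse cyclic graphs can be learned with experiments much smaller than their SCCs. We determined the number of experiments this takes, up to logarithmic factors, and found that it depends strongly on the separation criterion. Several questions remain open.

- The gaps between our bounds are $O(\log n)$ in Scenario 2 and $O(\log^2n)$ in Scenario 1. We did not treat $\Delta\le M<2\Delta$, or in-degrees that grow with $n$.
- Our designs are randomized and adaptive. We do not know whether deterministic or non-adaptive designs attain the same exponents.
- The corresponding trade-off with latent confounders is unknown.

## References

J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17, 1997.

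B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

B. DeMarco and J. Kahn. Tight upper tail bounds for cliques. *Random Structures & Algorithms*, 41, 2012.

F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science*, 80, 2013.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

J. Harviainen and P. Parviainen. Graph reconstruction with a connected components oracle. arXiv:2509.05002, 2025.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 13, 2012.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

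S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 24, 2023. arXiv:2205.10083.

J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020.

K. Shanmugam, M. Kocaoglu, A. G. Dimakis, and S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.

E. Sharifian, S. Salehkaleybar, and N. Kiyavash. Near-optimal experiment design in linear non-Gaussian cyclic models. arXiv:2509.21423, 2025.

P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.
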